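# How Learning Ends in Perceptrons with Complete Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The macroscopic theory of perceptron learning predicts errors that decay for ever, although the question set $\{-1,1\}^N$ is finite. We ask how long the theory stays true and where learning stops. For a teacher drawn uniformly from the sphere, and $N\to\infty$, we prove three results. (i) The on-line perceptron rule, started from zero weights with a constant learning rate, obeys the $t^{-1/3}$ law, prefactor included, for $1\ll t\le 8^NN^{-\omega}$, where $\omega\to\infty$ arbitrarily slowly. It reaches zero error before $t=8^N/N^2$. (ii) All perfect students lie within an angle $O(N2^{-N})$ of the teacher. (iii) The largest attainable stability is $(2.0089\ldots+o(1))N2^{-N}$. This is the value that the theory of random *incomplete* training sets gives when extrapolated to $2^{N-1}$ examples.

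## 1 Introduction

### 1.1 Complete Training Sets at Finite N

A teacher $B\in\mathbb R^N$ answers a question $\xi\in D=\{-1,1\}^N$ with $\mathrm{sgn}(B\cdot\xi)$. Opposite questions carry the same information, so we keep only the *patterns* $D_+=\{\xi\in D:B\cdot\xi>0\}$. The error $E$ of a student $J$ is the fraction of patterns with $J\cdot\xi\le0$. At each step the on-line perceptron rule draws a pattern uniformly and sets
$$J\to J+\frac{\eta}{N}\,\xi\qquad\text{if }J\cdot\xi\le0 .$$
Time $t$ is the number of steps divided by $N$.

Mace and Coolen analyse this process by sending $N\to\infty$ first and treating the fields as Gaussian. They find
$$E\sim(2/3)^{1/3}\pi^{-1}t^{-1/3}\qquad(t\to\infty).\tag1$$
They contrast this complete training set with incomplete ones of $\alpha N$ random examples.

Law (1) must eventually fail, since $E$ is a multiple of $2^{1-N}$. The central limit theorem does not say when, because it loses control at errors of order $N^{-1/2}$. Moreover, the complete set has a finite load of its own, $\alpha=2^{N-1}/N$, although its members are far from independent. How long does (1) hold? And does the complete training set finally behave as an incomplete one with this $\alpha$?

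### 1.2 Results

Throughout, the $B_i$ are independent Gaussians with mean zero and variance $1/N$, so the direction $\hat B=B/|B|$ is uniform. We write w.h.p. for "with probability tending to one", and $c,C$ for positive constants independent of $N$.

**Theorem 1.** *Start from $J=0$ with a constant learning rate $\eta>0$. Let $\omega\to\infty$ with $N$, arbitrarily slowly.*

*(a) If $t\to\infty$ and $t\le8^NN^{-\omega}$, then $t^{1/3}E(t)\to(2/3)^{1/3}/\pi$ in probability.*

*(b) W.h.p. the error reaches zero at a time between $8^NN^{-\omega}$ and $8^N/N^2$. The number of updates lies between $c\,4^N/N^2$ and $4^N/(4N)$.*

For a standard Gaussian $G$ let $m_j(x)=\mathbb E(x+G)_+^j$. Let $x_*=0.6388\ldots$ be the positive root of $m_1(x)=x\,m_2(x)$, and put
$$\kappa_*=\frac1{m_2(x_*)}=0.8014\ldots,\qquad r=\frac1{m_1(x_*)}=1.2545\ldots,\qquad\delta=\sqrt{2\pi}\,N2^{-N}.$$

**Theorem 2.** *W.h.p. every student with $E=0$ makes an angle at most $C\delta$ with the teacher. The maximal stability*
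$$\kappa=\max_{|J|=1}\ \min_{\xi\in D_+}J\cdot\xi$$
*satisfies $\kappa/\delta\to\kappa_*$ in probability.*

For $\alpha N$ independent Gaussian examples and large $\alpha$, the maximal stability is $\sqrt{\pi/2}\,\kappa_*/\alpha$ (see the appendix). Setting $\alpha=2^{N-1}/N$ gives exactly $\kappa_*\delta$.

We do not determine the learning curve during the last polynomial stretch of time. Our two bounds on the number of updates differ by a factor $N$.

### 1.3 A Preview

Section 2 shows that exponentially thin slabs around the teacher's hyperplane have the expected field statistics, for all students at once. This gives Theorem 1(a).

The end of learning is decided by the $O(N)$ patterns nearest to that hyperplane. Section 3 shows that small sets of them are nearly orthogonal, and that they imitate independent patterns in tests of low degree. Section 4 uses these two properties to solve the stability problem.

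References are collected in Section 5. We write $\langle\cdot\rangle$ and $\langle\cdot\rangle_+$ for averages over $D$ and $D_+$, and put $\varphi_0=(2\pi)^{-1/2}$.

## 2 On-Line Learning at Exponentially Long Times

### 2.1 Fields in Thin Slabs

**Lemma 1.** *Let $\omega\to\infty$ and $\epsilon_N=N^\omega2^{-N}\le1$. W.h.p., for each fixed $j\ge0$, uniformly in unit vectors $u\perp B$ and in $\epsilon\in[\epsilon_N,1]$,*
$$\epsilon^{-1}\big\langle(u\cdot\xi)^j\,\mathbf 1(0<B\cdot\xi\le\epsilon)\big\rangle=\varphi_0\langle(u\cdot\xi)^j\rangle+O(\epsilon^2)+o(1).\tag2$$
*For the single width $\epsilon_0=\exp(-N^{1/10})$ and $j\le4$, the exceptional teachers have probability at most $\exp(-N^{1/6})$.*

*Proof.* Outside an event of probability $e^{-c\sqrt N}$, both $b=\max|B_i|$ and $\big||B|-1\big|$ are at most $N^{-1/4}$. Split $\epsilon^{-1}\mathbf 1_{(0,\epsilon]}=f_{\rm low}+f_{\rm high}$ at the Fourier frequency $|\tau|=N^{1/10}$. Its Fourier transform is bounded by 1.

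For $|\tau|\le N^{1/10}$ and complex $|\zeta|\le1$,
$$\langle e^{i\tau B\cdot\xi+i\zeta u\cdot\xi}\rangle=\prod_i\cos(\tau B_i)\prod_i\cos(\zeta u_i)\prod_i\big[1-\tan(\tau B_i)\tan(\zeta u_i)\big].$$
The first product is $e^{-\tau^2/2}(1+o(1))$. Since $B\cdot u=0$, the logarithm of the third is $O(|\tau|b+|\tau|^3b^2)=o(1)$. Cauchy's estimate in $\zeta$ shows that $f_{\rm low}$ contributes
$$\langle(u\cdot\xi)^j\rangle\ \epsilon^{-1}\!\int_0^\epsilon\varphi_0e^{-y^2/2}dy+o(1).$$

For $S\subset\{1,\dots,N\}$ let $F_S=\langle f_{\rm high}(B\cdot\xi)\prod_{i\in S}\xi_i\rangle$. Two questions with overlap $q=\xi\cdot\xi'/N$ have Gaussian teacher fields with correlation $q$. By Parseval's formula, $|\mathbb E f_{\rm high}(B\cdot\xi)f_{\rm high}(B\cdot\xi')|$ is at most:

- $\exp(-N^{1/5}/2)$ if $|q|\le\frac12$;
- $\sqrt N$ if $\frac12<|q|<1$, which concerns a fraction at most $2e^{-N/8}$ of the pairs;
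- $1/\epsilon$ if $|q|=1$, which concerns a fraction $2^{1-N}$.

Hence $\mathbb EF_S^2\le2^{1-N}/\epsilon+2\exp(-N^{1/5}/2)$. The polynomial $(u\cdot\xi)^j$ has degree $j$ and bounded mean square. So $f_{\rm high}$ contributes at most $C_j(\sum_{|S|\le j}F_S^2)^{1/2}$, for all $u$ simultaneously.

Markov's inequality makes this sum smaller than $1/N$ w.h.p., for all $j\le\min(\sqrt\omega,\log N)$ and all $O(N^2)$ widths in a geometric grid of ratio $1+1/N$. Between grid points use $|z|^j\le1+z^{2j}$. Markov's inequality also gives the statement about $\epsilon_0$. ∎

Finite $N$ also keeps the student from coming too close to the teacher too early.

**Lemma 2.** *W.h.p. every $z\in\mathbb Z^N$ with $|z|\le4^N$ lies at distance at least $c\min(\sqrt N,|z|)$ from the line $\mathbb RB$.*

*Proof.* For fixed $z\neq0$, the sine of the angle with $B$ is at most $h$ with probability at most $Ch^{N-1}$. A ball of radius $\rho\ge\sqrt N$ contains at most $(C\rho/\sqrt N)^N$ lattice points. Summing over the ball of radius $\sqrt N$ and the dyadic shells outside it, the expected number of exceptions is at most $(C'c)^{N-1}$. Take $c$ small. ∎

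### 2.2 Averages over Mistakes

Since we start from $J=0$, we may take $\eta=1$. Then $NJ\in\mathbb Z^N$. After the first step write $J=R\hat B+Vu$, with $u\perp B$ a unit vector. The overlap $R$ is positive and never decreases. Put
$$\theta=V/R,\qquad\vartheta=V/|J|,\qquad y=\hat B\cdot\xi,\qquad Z=u\cdot\xi,\qquad\beta=\langle|Z|\rangle.$$
A mistake has indicator $\chi=\mathbf 1(y\le-\theta Z)$. Let $P$ project onto $B^\perp$.

Fix a teacher satisfying Lemmas 1 and 2. For every $\gamma>0$ there is $\theta_\gamma>0$ such that, for large $N$ and $N\epsilon_N\le\theta\le\theta_\gamma$,
$$\Big|\frac E\theta-\varphi_0\beta\Big|\le\gamma,\qquad\Big|\frac{\langle y\chi\rangle_+}{\theta^2}-\frac{\varphi_0}2\Big|\le\gamma,\qquad\Big|\frac{\langle\chi P\xi\rangle_+}\theta+\varphi_0u\Big|\le\gamma.\tag3$$

To prove this, take any sequence with $N\to\infty$ and $\theta\to0$, and unit vectors $u'\perp B$. Put $Z'=u'\cdot\xi$. Along a subsequence the law of $(Z,Z')$ on $D$ converges to a law $\nu$. This law is symmetric and sub-Gaussian, hence determined by its moments.

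By (2) and polarisation, $\theta^{-1}$ times the law of $(y/\theta,Z,Z')$ on $D_+$ converges to $2\varphi_0\,dy\otimes\nu$, with all moments, on bounded ranges of $y/\theta$. Mistakes with $x<y/\theta\le2x$ have $|Z|>x$, so the higher moments in (2) make large $x$ negligible. Integrating over $0<y/\theta\le Z_-$ gives (3), because $2\langle Z_-\rangle=\beta$, $2\langle Z_-^2\rangle=1$ and $2\langle Z'Z_-\rangle=-u'\cdot u$.

The same argument gives cruder bounds for all $\theta\ge N\epsilon_N$:
$$E\asymp\vartheta,\quad-\langle Z\chi\rangle_+\asymp\vartheta,\quad\langle y\chi\rangle_+\asymp\vartheta^2,\quad|\langle\chi P\xi\rangle_+|+\langle(y^2+Z^2)\chi\rangle_+\le C\vartheta.\tag4$$
For $\theta$ above a constant the upper bounds are trivial, and the lower bounds follow because $\chi$ increases with $\theta$.

We also need two facts about $\beta$. Hölder's inequality gives $3^{-1/2}\le\beta\le1$. The Berry–Esseen bound in $L^1$ gives $|\beta-2\varphi_0|\le C\|u\|_\infty$.

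### 2.3 The Learning Curve

We now prove Theorem 1(a). Stop the process at the first time $\sigma$ with $|J|^3>t$. Before then Lemma 2 gives
$$V\ge c\min(N^{-1/2},|J|).\tag5$$
Hence $\theta\ge N\epsilon_N$, if Lemma 1 is applied with $\omega/4$ in place of $\omega$. So (3) and (4) remain available along the whole stopped trajectory.

Let $\mathcal Df$ be $N$ times the expected change of $f$ in one step. The distance from the predicted state is measured by
$$L=(V-\varphi_0)^2+A\min(\ell,1),\qquad\ell=\|Vu\|_4^2,$$
where $A$ is a large constant. The second term forces the student's deviation from the teacher to spread over many components.

An update adds $h=P\xi/N$ to $v=Vu$. We use the inequalities
$$|v+h|\ge V+u\cdot h+\frac{|h|^2-(u\cdot h)^2}{2(V+|h|)},\qquad\|v+h\|_4^2\le\ell+\nabla\ell\cdot h+3\|h\|_4^2 .$$
Here $\nabla\ell\cdot v=2\ell$ and $|\nabla\ell|\le2\sqrt\ell$. Averaging over the pattern gives
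$$\mathcal D(V-\varphi_0)^2\le2(V-\varphi_0)\langle Z\chi\rangle_++E-\varphi_0\frac{E-C\vartheta/N}{V+N^{-1/2}},$$
$$\mathcal D\min(\ell,1)\le\mathbf 1(\ell<1)\big[\nabla\ell\cdot\langle\chi P\xi\rangle_++C\vartheta N^{-1/2}\big].$$
We distinguish four regions, using a small constant $V_0$ and a large constant $V_1$.

1. If $V\le V_0$, then (4) and (5) give $\mathcal DL\le-c/(1+|J|)$.
2. If $V\ge V_1$, then (4) gives $\mathcal DL\le-cV^2/|J|$.
3. If $V_0<V<V_1$ and $\theta\le\theta_\gamma$, then (3) gives
$$R\,\mathcal DL\le\varphi_0(V-\varphi_0)(\beta-2V)-2A\varphi_0\ell\,\mathbf 1(\ell<1)+C\gamma.$$
For $V\le\varphi_0/2$ or $V\ge1$, the first term is at most $-c(V-\varphi_0)^2$. In between we have $\ell<1$, and the first term is at most $-\varphi_0(V-\varphi_0)^2+C\ell$, with $C$ independent of $A$. So $R\,\mathcal DL\le-cL+C\gamma$ for large $A$.
4. In the remaining region $\mathcal X$ we have $R\le C_\gamma$ and $\mathcal DR\ge c_\gamma$. As $R$ never decreases, the expected time spent in $\mathcal X$ is at most $C_\gamma$.

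Put $w=(M^2+|J|^2)^{1/2}$. An update raises $|J|^2$ by at most $1/N$, so $\mathcal D(wL)\le w\,\mathcal DL+(L+o(1))/M$. For a large constant $M$ and small enough $\theta_\gamma$, we obtain
$$\mathcal D(wL)\le-cL+C\gamma+C_\gamma\mathbf 1_{\mathcal X}.\tag6$$
Since $\gamma$ is arbitrary and $t\to\infty$,
$$\mathbb E(wL)_{t\wedge\sigma}=o(t),\qquad\mathbb E\int_0^{t\wedge\sigma}L\,dt'=o(t).\tag7$$

Next, (3) and (4) give
$$\big|\mathcal DR^3-\tfrac32\varphi_0^3\big|\le C(\gamma+\sqrt L+L)+C_\gamma\mathbf 1_{\mathcal X}.$$
The jumps of $R^3$ are nonnegative and at most $Ct^{2/3}$, so its martingale part has variance $O(t^{5/3})$. With (7), for $t'=t/2$ and $t'=t$,
$$R^3(t'\wedge\sigma)=\tfrac32\varphi_0^3\,(t'\wedge\sigma)+o(t)\quad\text{in probability}.$$
Now $\frac32\varphi_0^3<0.1$. Stopping before time $t$ would therefore require $V\ge ct^{1/3}$, and hence $wL\ge ct$. By (7) this has probability $o(1)$.

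It follows that w.h.p. the process avoids $\mathcal X$ between $t/2$ and $t$. Before stopping, $w\le2t^{1/3}$. Gronwall's inequality applied to (6) on $[t/2,t]$ then gives $\mathbb E[(wL)_t;\,t<\sigma]=o(t^{1/3})$.

Thus $L\to0$ in probability at time $t$, so $V\to\varphi_0$ and $\beta\to2\varphi_0$. By (3),
$$E=(1+o(1))\,2\varphi_0^3/R=(1+o(1))\,(2/3)^{1/3}\pi^{-1}t^{-1/3}.\qquad∎$$

## 3 Statistics of the Lowest Levels

### 3.1 Few Patterns at a Time

Give the pattern $\xi^\mu$ the *level* $s_\mu=B\cdot\xi^\mu/\delta$. The *window* of size $a\le N$ consists of the patterns with $s_\mu\le a$. The unit $\delta$ is chosen so that a window holds about $aN$ patterns.

We also use a *surrogate* window, whose points are independent given $B$. Each $\xi$ with $0<B\cdot\xi\le\epsilon_0$ is included a Poisson number of times, with mean $a\delta/\epsilon_0$. Its level is $aB\cdot\xi/\epsilon_0$.

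Take $k$ linearly independent vectors of $D$, with overlap matrix $q_{\mu\nu}=\xi^\mu\cdot\xi^\nu/N$. In either window, the intensity for finding them at the levels $s$ is
$$(N2^{-N})^k(\det q)^{-1/2}\exp(-\tfrac12z\cdot q^{-1}z)\,ds.\tag8$$
Here $z=\delta s$ for the true window and $z=\epsilon_0s/a$ for the surrogate. Since $Nq$ is an integer matrix, $\det q\ge N^{-k}$ and $\|q^{-1}\|\le eN^k$.

**Lemma 3.** *Let $k\le\log^2N$, and let $f$ be a function of $k$ patterns and their levels with $|f|\le1$. In both windows, summing over $k$-tuples of distinct points,*
$$\mathbb E\sum f=N^k\int_{[0,a]^k}ds\,\big\langle f\,(\det q)^{-1/2}\big\rangle+O(\epsilon_0).$$
*The average is over $k$ independent uniform vectors of $D$, with linearly dependent tuples given weight zero.*

*Proof.* Dropping the exponential in (8) costs at most $\epsilon_0^2\exp(C\log^3N)$. It remains to bound the expected number of tuples of rank $j<k$. Choose a basis among the members of such a tuple. Its span contains at most $2^j$ vectors of $D$.

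In the surrogate, each further member costs a factor $a\delta/\epsilon_0\le2^{-N/2}$.

In the true window, the span must contain a vector of $D$ other than the basis vectors and their negatives. The coefficients of this vector are determined by $j$ coordinates and its signs there. At least two coefficients are nonzero, so each other coordinate equals $\pm1$ with probability at most $3/4$. Such bases therefore form a fraction at most $(2N)^j(3/4)^{N-j}$ of all $j$-tuples.

In both cases the remaining factors total at most $\exp(C\log^4N)$. ∎

### 3.2 Near Orthogonality

Call a set of points *light* if its levels are at most $N$ and $\sum_\mu\log(e+s_\mu)\le c_0N$.

**Lemma 4.** *For a small constant $c_0$, with probability at least $1-e^{-cN}$ every light set has $\|q-I\|\le\frac14$. This holds in both windows.*

*Proof.* Consider a minimal light set violating the bound, of size $k$. For a unit vector $\phi$, let $\phi^{(i)}$ be $\phi$ with its $i$-th entry set to zero. Since $q-I$ has zero diagonal,
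$$\sum_i\phi^{(i)}\cdot(q-I)\phi^{(i)}=(k-2)\,\phi\cdot(q-I)\phi,\qquad\sum_i|\phi^{(i)}|^2=k-1.$$
For $k\ge3$, minimality gives $\|q-I\|\le\frac{k-1}{4(k-2)}\le\frac12$, so $\det q\ge2^{-k}$. For $k=2$ we have $\det q\ge1/N$, unless the surrogate repeats a pattern, which is exponentially unlikely.

By a net argument and Bernstein's inequality, a fraction at most $2\cdot9^ke^{-c_1N}$ of all $k$-tuples violates the bound. The light level vectors have volume at most $e^{2c_0N}\big(\int_0^\infty(e+s)^{-2}ds\big)^k\le e^{2c_0N}$. By (8), the expected number of minimal violating sets of independent vectors is at most
$$\sum_{k\le c_0N}\frac{N^k}{k!}\,\sqrt N\,2^{k/2}\,e^{2c_0N}\cdot2\cdot9^ke^{-c_1N}.$$
This is exponentially small when $c_0$ is small. ∎

Splitting a window into light sets shows that, for fixed $a\ge2$ and at most $2aN$ points,
$$\|q\|\le Ca\log a.\tag9$$

### 3.3 Comparison with Independent Patterns

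In the *independent model* the levels form a Poisson process of intensity $N$ on $[0,N]$, and the patterns are independent and uniform on $D$. Fix a connected loopless multigraph $\Gamma$ on $k$ vertices, and bounded integrable functions $\psi_i$. Define the *graph sum*
$$S_\Gamma=\frac1N\sum_{\mu_1,\dots,\mu_k\ {\rm distinct}}\ \prod_i\psi_i(s_{\mu_i})\prod_{(i,i')\in\Gamma}q_{\mu_i\mu_{i'}},$$
where all levels are at most $N$.

**Lemma 5.** *Each graph sum converges in probability to a constant, which is the same in the true and the independent model.*

*Proof.* Let $\Gamma$ now have $j$ components and $n$ edges, and let $q^\Gamma$ be its product of overlaps. Then $N^n\langle q^\Gamma\rangle$ counts the colourings of the edges with $N$ colours in which every colour class has only even degrees.

The nonempty classes are disjoint elements of the binary cycle space, which has dimension $n-k+j$. So $N^{k-j}\langle q^\Gamma\rangle$ is a polynomial in $1/N$. It factorises over components.

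Expand $(\det q)^{-1/2}$ about $q=I$ to a high fixed order. The remainder is negligible, because $\langle\|q-I\|^d\rangle=O(N^{-d/2})$, the event $\|q-I\|>\frac12$ is exponentially unlikely, and $(\det q)^{-1/2}\le N^{k/2}$. By sign symmetry, each nonconstant term adds to $\Gamma$ a nonempty set $\Gamma'$ of edges with even degrees. We claim that
$$\langle q^{\Gamma}q^{\Gamma'}\rangle=O(N^{-(k-j)-1}).$$

This is immediate if $\Gamma'$ joins two components. Otherwise it can fail only if some admissible colouring has as many classes as the dimension of the enlarged cycle space. The classes then form a basis, so every element of that space is a union of classes.

The set $\Gamma'$ is such an element. So is the cycle formed by an edge $e\in\Gamma'$ and a path in $\Gamma$. Their intersection $\{e\}$ would then be a class, although it has odd degrees. This proves the claim.

Now apply Lemma 3 to $S_\Gamma$ and $S_\Gamma^2$. In the square, the terms with a shared pattern give connected graphs and contribute $O(1/N)$. In both models the mean therefore has the same limit, and the variance vanishes. ∎

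## 4 Perfect Learning

### 4.1 The Set of Perfect Students

**Lemma 6.** *Fix a sufficiently large $a$. W.h.p., for every unit $u\perp B$, the window contains a pattern with $u\cdot\xi\le-a^{-1/2}$.*

*Proof.* We first show that $\Sigma=(aN)^{-1}\sum_\mu\xi^\mu(\xi^\mu)^{\sf T}$ has only one small eigenvalue.

Begin with the surrogate. By Lemma 1 and the Paley–Zygmund inequality, for every unit $u\perp B$ a fraction at least $1/13$ of the slab of width $\epsilon_0$ has $(u\cdot\xi)^2\ge\frac12$. These sets form a class of VC dimension $O(N)$. Given $B$, the surrogate is an independent sample from the slab, of Poisson size with mean $(1+o(1))aN$.

For large $a$, the Vapnik–Chervonenkis inequality therefore gives $u\cdot\Sigma u\ge1/80$ for all such $u$. By (9), $\|\Sigma\|\le\Lambda:=C\log a$. These statements fail with probability at most $2\exp(-N^{1/6})$.

Put $m=\lceil160\Lambda\log N\rceil$ and
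$$W=\mathrm{tr}\,(I-\Sigma/\Lambda)^{2m}.$$
On the good event $W\le1+N^{-3}$. The conditional mean size of the surrogate never exceeds $CaN/\epsilon_0$, so $\mathbb EW^2\le\exp(O(N^{1/10}\log N))$. Cauchy–Schwarz on the bad event gives $\mathbb EW\le1+2N^{-3}$.

Expanding the trace expresses $W$ through sums over at most $2m$ distinct points, with coefficients of total size $\exp(O(\log^2N))$. By Lemma 3, the true window has $\mathbb EW\le1+3N^{-3}$.

In the true window $\hat B\cdot\Sigma\hat B$ is exponentially small whenever $|B|\ge\frac12$. The smallest eigenvalue thus contributes at least $1-N^{-3}$ to $\mathbb EW$. By Markov's inequality, w.h.p. all other eigenvalues obey $(1-\lambda/\Lambda)^{2m}\le1/N$, and so $\lambda\ge1/700$. Courant–Fischer on the span of $u$ and $\hat B$ gives, with $z_\mu=u\cdot\xi^\mu$,
$$\sum_\mu z_\mu^2\ge aN/800\qquad\text{for all unit }u\perp B.\tag{10}$$

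Suppose now that all $z_\mu>-a^{-1/2}$. By Lemma 5 the window has $(1+o(1))aN$ points and $|\sum\xi^\mu|\le2N\sqrt a$. Hence $\sum|z_\mu|\le5N\sqrt a$.

By Lemma 4, the $\lfloor c_0N/\log(e+a)\rfloor$ largest values of $z_\mu^2$ sum to at most $\frac54N$. All others therefore have $|z_\mu|\le C\sqrt{\log a}$. Thus $\sum z_\mu^2\le CN\sqrt{a\log a}$, contradicting (10) for large $a$. ∎

Write a perfect student as $J=\rho B+v$ with $v\perp B$. Lemma 6 forces $\rho>0$ and $|v|\le\rho\,a^{3/2}\delta$. This proves the first statement of Theorem 2. Up to scale, every perfect student has the form
$$J=B+\delta u',\qquad|u'|\le C,\qquad J\cdot\xi^\mu=\delta\,(s_\mu+u'\cdot\xi^\mu).\tag{11}$$

### 4.2 A Nearly Optimal Student

We construct a student and a set of Lagrange multipliers together. Let
$$g(s,h)=(\kappa_*-s-h)_+ .$$
Let $H$ be a centred Gaussian of variance $r^2$, and write $\|f\|^2=\int_0^\infty ds\,\mathbb Ef(s,H)^2$. The appendix shows that
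$$\|g\|^2=r^2,\qquad\|\partial_hg\|^2=-\int ds\,\mathbb E\,\partial_hg=1,\qquad\int ds\,s\,\mathbb Eg=\kappa_*\int ds\,\mathbb Eg.\tag{12}$$

Let $p(s,h)$ be a polynomial in $h$ with $\|p\|=r$, whose coefficients are step functions of $s$ supported in $[0,a]$. Put $b=\int ds\,\mathbb E\,\partial_hp$. Starting from $u^0=0$ and $p^0_\mu=r\mathbf 1(s_\mu\le1)$, iterate
$$u^{l+1}=\frac1N\sum_\mu p^l_\mu\xi^\mu-b\,u^l,\qquad h^l_\mu=u^l\cdot\xi^\mu-p^{l-1}_\mu,\qquad p^l_\mu=p(s_\mu,h^l_\mu).$$

We use the following case of the state evolution theorem of Bayati, Lelarge and Montanari.

> *Take independent uniform patterns in $D$, whose number divided by $N$ tends to $a$, with independent uniform levels in $[0,a]$. Fix $n$. The empirical average of any polynomial in $(h^1_\mu,\dots,h^n_\mu)$, with step-function coefficients in $s_\mu$, converges in probability to its expectation under $(s,H_1,\dots,H_n)$. Here $(H_l)$ is a centred Gaussian vector independent of $s$, and*
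> $$\lim u^{l+1}\cdot u^{l'+1}=\mathbb EH_{l+1}H_{l'+1}=\int_0^ads\,\mathbb E\,p^lp^{l'},$$
> *where $p^0=r\mathbf 1(s\le1)$ and $p^l=p(s,H_l)$ for $l\ge1$.*

All these averages and inner products are finite linear combinations of graph sums. By Lemma 5 **they have the same limits for the true patterns**. Gaussians are determined by their moments, so the limits extend to continuous test functions of polynomial growth.

Every $H_l$ has variance $r^2$. The covariances $c_l=\mathbb EH_{l+1}H_l$ obey $c_l=\Psi_p(c_{l-1})$, where
$$\Psi_p(c)=\int ds\,\mathbb E\,p(s,H)p(s,H'),\qquad\mathbb EHH'=c .$$
By Hermite expansion, $\Psi_g$ is a power series with nonnegative coefficients, and $\Psi_g(0)>0$. By (12), $\Psi_g(r^2)=r^2$ and $\Psi_g'(r^2)=1$. Hence $\Psi_g(c)>c$ on $[0,r^2)$, and its iterates increase to $r^2$. As $\|p-g\|\to0$ we have $\Psi_p\to\Psi_g$ uniformly, and $b\to-1$ by Gaussian integration by parts.

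Given $\gamma>0$, choose first $n$ large, then $a\ge1/\gamma$ large, and then $p$. Let $g_a$ be $g\,\mathbf 1(s\le a)$ rescaled to have norm $r$. We can arrange that
$$r^2-c_n\le\gamma,\qquad|b+1|^2\le\gamma,\qquad\|g_a-g\|^2\le\gamma,\qquad\|p-g_a\|^2\le\gamma/a^2 .$$
Put $u=u^n$ and $\lambda_\mu=g_a(s_\mu,h^n_\mu)\ge0$. Then $|u|\to r$, and w.h.p.
$$\Big|\frac1N\sum_\mu\lambda_\mu\xi^\mu\Big|^2\le C\gamma,\qquad\frac1N\sum_{s_\mu\le N}(\kappa_*-s_\mu-u\cdot\xi^\mu)_+^2\le C\gamma.\tag{13}$$

For the first bound, note that $N^{-1}\sum p^n_\mu\xi^\mu=u^{n+1}+bu^n$ and $|u^{n+1}-u^n|^2\to2(r^2-c_n)$. Then use (9) to replace $p^n_\mu$ by $\lambda_\mu$.

For the second bound, inside the window,
$$s_\mu+u\cdot\xi^\mu=s_\mu+h^n_\mu+p^{n-1}_\mu\ \ge\ \kappa_*+p^{n-1}_\mu-g(s_\mu,h^n_\mu).$$
The squares of $p^{n-1}_\mu-g(s_\mu,h^n_\mu)$ sum to at most $C\gamma N$. Outside the window, each term in (13) is at most $4(u\cdot\xi^\mu)^4/s_\mu^2$. These bounds add up, after division by $N$, to a combination of graph sums. Its limit is at most $12r^4/a$, because in the independent model the outside patterns are independent of $u$.

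### 4.3 The Maximal Stability

*Upper bound.* For any student of the form (11), average the stabilities with the weights $\lambda_\mu$. By (12) and (13),
$$\min_\mu(s_\mu+u'\cdot\xi^\mu)\le\frac{\sum\lambda_\mu s_\mu+C\,|\sum\lambda_\mu\xi^\mu|}{\sum\lambda_\mu}\le\kappa_*+C\sqrt\gamma .$$

*Lower bound.* The vector $u$ meets the constraints only in mean square, and we must meet every one. By the minimax theorem,
$$K:=\max_{|u'|\le2}\ \min_{s_\mu\le N}(s_\mu+u'\cdot\xi^\mu)=\min_\pi\Big[\sum\pi_\mu s_\mu+2\Big|\sum\pi_\mu\xi^\mu\Big|\Big],$$
where $\pi$ runs over probability vectors. Suppose $K\le\kappa_*$. The minimiser then has $\sum\pi_\mu\log(e+s_\mu)\le2$ and $|\sum\pi_\mu\xi^\mu|\le1$. We claim that $|\pi|\le C/\sqrt N$.

Split $\pi=\pi'+\pi''$, where $\pi'$ keeps the entries above $4/(c_0N)$. The support of $\pi'$ is light. The vector $c_0N\pi''/4$ lies in the polytope
$$\Big\{z:\ 0\le z_\mu\le1,\ \ \sum z_\mu\log(e+s_\mu)\le c_0N/2\Big\}.$$
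Each vertex of this polytope has at most one fractional entry, so it has light support and squared length at most $c_0N$. Lemma 4 and convexity give $|\sum\pi''_\mu\xi^\mu|\le C$.

It follows that $|\sum\pi'_\mu\xi^\mu|\le C$, and Lemma 4 gives $|\pi'|^2\le C/N$. Also $|\pi''|^2\le4/(c_0N)$. This proves the claim.

Since $|u|<2$, Cauchy–Schwarz and (13) yield
$$K\ge\sum\pi_\mu(s_\mu+u\cdot\xi^\mu)\ge\kappa_*-C\sqrt\gamma .$$
Patterns with $s_\mu>N$ have $s_\mu+u'\cdot\xi^\mu\ge N-2\sqrt N$ automatically. Finally, $|B+\delta u'|=1+o(1)$ and $\gamma$ is arbitrary. This proves Theorem 2. ∎

### 4.4 The End of Learning

After $n$ updates, $|NJ|^2\le nN$. The overlap of $NJ$ with the most stable unit vector is at least $n\kappa$. Hence
$$n\le N/\kappa^2=(0.2477\ldots+o(1))\,4^N/N .$$
While $E>0$, an update takes at most $2^{N-1}$ steps on average. So w.h.p. the error vanishes before time $8^N/N^2$.

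The final vector $NJ$ is a lattice point of length at most $2^N$, at an angle at most $C\delta$ from $B$. Lemma 2 gives $|NJ|\ge c\sqrt N/\delta$, so $n\ge c\,4^N/N^2$. The lower bound on the time follows from Theorem 1(a). This proves Theorem 1(b). ∎

### 4.5 Summary in a Table

| Quantity | $N\to\infty$ taken first | Finite $N$, random teacher, w.h.p. |
|---|---|---|
| Range of law (1) | all $t\gg1$ | $1\ll t\le8^NN^{-\omega}$ |
| Time to zero error | infinite | $8^NN^{-\omega}$ to $8^N/N^2$ |
| Number of updates | infinite | $c\,4^N/N^2$ to $4^N/(4N)$ |
| Angle of perfect students | $0$ | at most $CN2^{-N}$ |
| Maximal stability | $0$ | $(2.0089\ldots+o(1))N2^{-N}$ |

## 5 Bibliographical Notes

The setting and law (1) are taken from Mace and Coolen (cond-mat/9705243), who review earlier derivations such as Biehl and Riegler (*Europhys. Lett.* 28, 1994). Macroscopic equations have been justified on bounded time intervals, for example by Reents and Urbanczik (*Phys. Rev. Lett.* 80, 1998) and by Ben Arous, Gheissari and Jagannath (*Comm. Pure Appl. Math.* 77, 2024). We know of no earlier result that follows the curve on the hypercube for exponentially long times.

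The bound $n\le N/\kappa^2$ is the classical one of Block and Novikoff (1962). Training times on the full cube were studied by Hampson and Volper (*Biol. Cybern.* 53, 1986). Worst-case teachers were treated by Håstad (*SIAM J. Discrete Math.* 7, 1994) and by Servedio (*SIAM J. Comput.* 31, 2002), who combines integrality of the weights with their slow growth, as we do in Section 4.4. Anthony (arXiv:2606.29477) studies the sets of perfect students combinatorially.

The constant $\kappa_*$ comes from the theory of independent examples, due to Gardner (*J. Phys. A* 21, 1988) and Opper, Kinzel, Kleinz and Nehl (*J. Phys. A* 23, 1990). For Gaussian data see the rigorous treatment by Montanari, Ruan, Sohn and Yan (arXiv:1911.01544). What is new here is that the same constant governs the full hypercube, where the only randomness is the teacher.

Our levels are the energies of the number partitioning problem. That a *fixed* number of the lowest levels is Poissonian was predicted by Mertens (*Phys. Rev. Lett.* 84, 2000). Proofs are due to Borgs, Chayes and Pittel, and to Borgs, Chayes, Mertens and Nair (*Random Struct. Alg.* 19, 2001; 34, 2009); the latter also show that the configurations are uncorrelated. Lemma 3 is a version of their factorial moment computation, with a dependence bound from Odlyzko (*J. Combin. Theory A* 47, 1988). Those results give the teacher's own stability, of order $2^{-N}$. Theorem 2 requires joint control of order $N$ patterns, and shows that the best student gains a factor of order $N$.

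The state evolution theorem is from Bayati, Lelarge and Montanari (*Ann. Appl. Probab.* 25, 2015). We use its rectangular, several-times form, with the reaction coefficient $b$ replaced by its limit. Transferring such iterations between ensembles through graph sums follows Wang, Zhong and Fan (*Ann. Appl. Probab.* 34, 2024). The convergence argument for $c_l$, and the use of an iteration to solve a convex problem, follow Bolthausen (*Comm. Math. Phys.* 325, 2014) and Bayati and Montanari (*IEEE Trans. Inf. Theory* 58, 2012).

Lemma 4 is a restricted isometry property in the sense of Candès and Tao (2005), weighted as in Rauhut and Ward (2016). Its uses in Section 4 descend from Kashin (1977). The lower bound for the surrogate in Lemma 6 is the small-ball method of Koltchinskii and Mendelson (2015).

## Appendix: Integrals

Let $m_0(x)=\Pr(x+G>0)$. Gaussian integration by parts gives
$$m_2=xm_1+m_0,\qquad m_3=xm_2+2m_1,\qquad m_j'=j\,m_{j-1}.$$
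The function $xm_2-m_1$ is negative at zero and unbounded above. Its derivative is $3xm_1$, which is positive for $x>0$. So $x_*$ exists and is unique. At $x_*$ we have $m_3=3m_1$ and $\kappa_*=rx_*$.

Integrating over $s$ first,
$$\int ds\,\mathbb Eg^2=\tfrac13r^3m_3=r^2,\qquad\int ds\,\Pr(g>0)=rm_1=1,$$
$$\int ds\,\mathbb Eg=\tfrac12r^2m_2,\qquad\int ds\,s\,\mathbb Eg=\tfrac16r^3m_3=\tfrac12r^2 .$$
Since $\partial_hg=-\mathbf 1(g>0)$, these are the identities (12).

The comparison with incomplete training sets, which is not used in the proofs, goes as follows. For $\alpha N$ Gaussian examples, the limiting maximal stability is the largest $\kappa$ for which some angle $\theta$ satisfies
$$\alpha\,\mathbb E\big(\kappa-|G'|\cos\theta-G\sin\theta\big)_+^2\le\sin^2\theta,$$
with $G,G'$ independent standard Gaussians. For large $\alpha$ put $\kappa=x\theta$. To leading order the condition becomes $\frac23\varphi_0\alpha\theta\,m_3(x)\le1$. Since $\max_x3x/m_3(x)=\kappa_*$, this gives $\kappa\sim\sqrt{\pi/2}\,\kappa_*/\alpha$.
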